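# Large-Scale Multiway Clustering at the Optimal Seed Size and Reading Cost

Claude

*Autonomous unpublished manuscript*

Seeded clustering recovers the communities of a tensor block model from a small part of the tensor. For order $K$, dimension $n$ and seed size $m$, the guarantee for Hu's LS-TBM method needs a signal-to-noise ratio (SNR) of order $m^{-K/2}$, and its error exponent has an unspecified constant. We give a polynomial-time method that reads the same entries and needs only an SNR of order $(nm^{K-1})^{-1/2}+m^{-(K-1)}$. It attains the optimal error exponent, which we determine both for sub-Gaussian noise and for noise with only bounded variance. We then add a verification step. When the gaps between block means are on a common scale and $1/(n\log n)\ll\mathrm{SNR}\ll1$, this step achieves exact recovery with the fewest entries that any adaptive algorithm can read, including the leading constant.

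## 1. Introduction

Data with several indices arise in networks, imaging and recommendation. Multiway clustering groups the nodes along every mode of such a tensor. The *tensor block model* (TBM) [2, 3] assumes that the mean of an entry depends only on the communities of its indices.

Reading all $n^K$ entries is often too expensive. Hu [1] proposed LS-TBM, which clusters a random seed sub-tensor of side $m$ and labels each remaining node from its connections to the seed. The main result [1, Corollary 2] states, for $K\ge3$ and enough iterations, that with high probability

$$\mathrm{SNR}\ge Cm^{-K/2}\quad\Longrightarrow\quad \text{error}\le C\,\mathrm{SNR}^{-1}\exp(-c\,m^{K-1}\mathrm{SNR}).\tag{1}$$

We improve both sides of (1), using two ideas. First, the node-seed connections carry much more information about the seed than the seed sub-tensor does, so we learn from them instead. Second, checking a label is cheaper than finding it, and one entry can help check $K$ labels.

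**Our contributions.**

1. With the entries that LS-TBM reads, we lower the SNR requirement to $(nm^{K-1})^{-1/2}+m^{-(K-1)}$ and obtain an explicit exponent $I_k$ (Theorem 3.3). The core tensor is arbitrary, and the noise needs only bounded variance.
2. We prove that no estimator using those entries has a better exponent (Theorem 3.4). This gives a sharp seed size for exact recovery (Corollary 1).
3. We determine the number of entries needed for exact recovery over all adaptive algorithms. It is the value $Q^*$ of a linear program, and it is attained in polynomial time (Theorem 3.5).

| | LS-TBM [1] | Algorithm 1 | Algorithm 2 |
|---|---|---|---|
| Noise in the proofs | sub-Gaussian | bounded variance | bounded variance |
| Entries read | $ns^{-2+2/K}+\frac{n\log n}{s}$ | $s^{-2}+\frac{n\log n}{s}$ | $(1+\epsilon)Q^*\asymp\frac{n\log n}{s}$ |
| $K=3$, $s=n^{-3/4}$ | $n^2$ | $n^{7/4}\log n$ | $n^{7/4}\log n$, optimal constant |

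Table 1: Order of the cost of exact recovery at SNR $s$, for $n^{-K/2}\ll s\ll1$. Under bounded variance alone, $s^{-2}$ carries an arbitrarily slowly growing factor. Algorithm 2 requires Assumption 2.

**Related work.** The first related line is clustering from the full tensor. Han et al. [3] obtain exact recovery at SNR of order $n^{-K/2}$ for sub-Gaussian noise with equal variances. Their bounds for rectangular tensors already suggest the order $(nm^{K-1})^{-1/2}$ under that noise, but give no sharp constants. Zhou and Chen [4] allow unequal variances, with a tail condition and a factor $\log^2n$. Välimaa and Leskelä [5] remove the logarithm for weak consistency with sub-Poisson data. Even at $m=n$, Theorem 3.3 goes further for bounded numbers of communities: for $K\ge3$ it gives exact recovery whenever $\mathrm{SNR}\gg n^{-K/2}$, with no tail condition. Heavy-tailed rank-one estimation is studied in [6].

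The second line supplies our tools. Our semidefinite program modifies the $k$-means relaxation [7]. We use its solution as a denoiser, as in [8], and analyze it by Grothendieck's inequality, as in [9]. Node-wise refinement and Chernoff-type lower bounds are standard [10, 11]. Our scores follow the ideas of Catoni [12] and of testing between convex classes [13]. The extremal two-point laws are those of Nishiyama [14].

The last line is adaptive sampling, studied for graphs in [15, 16]. Allocation by a linear program goes back to Chernoff [17], and guessing followed by confirmation to Yamamoto and Itoh [18].

**Notation.** Let $[n]=\{1,\dots,n\}$. For seed sizes $m_k$, put $m_*=\prod_km_k$, $m_{-k}=m_*/m_k$, $\bar m=\max_km_k$ and $\underline m=\min_km_k$. We write $\mathrm{Mat}_k$ for the mode-$k$ unfolding, $\mathrm{Id}$ for the identity, and $\|\cdot\|$ for the Euclidean or operator norm. Also $\|H\|_{\infty\to1}=\max u^THv$ over sign vectors $u,v$. Positive constants $c,C$ depend only on the fixed model parameters, and $c_\epsilon,C_\epsilon$ may also depend on $\epsilon$.

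## 2. Large-Scale Clustering Framework

Fix $K\ge2$ and community numbers $r_k\ge2$. The TBM with labels $z_k:[n_k]\to[r_k]$ and core $\mathcal C$ is

$$\mathcal Y=\mathcal X+\mathcal E,\qquad \mathcal X(i_1,\dots,i_K)=\mathcal C(z_1(i_1),\dots,z_K(i_K)).$$

The noise entries are independent with mean zero. Their laws may differ and may depend on the labels. We treat two classes:

- **(V)** every entry has variance at most $\sigma^2$;
- **(G)** every entry satisfies $\mathbb Ee^{\lambda\mathcal E(\boldsymbol i)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$.

The bound $\sigma$ is known, and we rescale so that $\sigma=1$. The two classes use different score functions:

| | (V) | (G) |
|---|---|---|
| $h(\delta)$ | $\frac12\log(1+\delta^2)$ | $\delta^2/2$ |
| $\psi(\delta,x)$ | $\operatorname{arsinh}\big(\delta x/\sqrt{1+\delta^2}\big)$ | $\delta x$ |
| $\varphi(d,x)$ | $\log(1+dx+d^2x^2/3)-d^2/3$ | $dx-d^2/2$ |

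Let $\pi_k(a)$ be the fraction of mode-$k$ nodes in community $a$. Let $\alpha$ be a known lower bound on these fractions, and put $\beta=2/\alpha$. For a block $g\in\prod_k[r_k]$, let $g^{k\to b}$ be $g$ with its $k$-th coordinate replaced by $b$, and put

$$d_{kb}(g)=\mathcal C(g)-\mathcal C(g^{k\to b}).$$

### 2.1. Seeded clustering

Given seeds $S_l\subset[n_l]$ of sizes $m_l$, the $k$-th *arm* is the matrix

$$\mathrm{Mat}_k\,\mathcal Y(S_1,\dots,S_{k-1},[n_k],S_{k+1},\dots,S_K).$$

The $K$ arms contain exactly the entries that LS-TBM reads. Fix $k$. Row $y_i\in\mathbb R^{m_{-k}}$ of the arm has mean $x_{z_k(i)}$, and we call $x_1,\dots,x_{r_k}$ the *profiles*.

Instead of seed labels we use a *smoother*, meaning an $m_{-k}\times m_{-k}$ matrix $W$ with $\|W\|_F^2\le\beta^{K-1}$. Its bias is

$$B(W)=\max_a\|x_a-Wx_a\|^2.$$

We estimate the profiles from the points $Wy_i$, with $i$ in a reference set $R$, as follows. Put $w=\lfloor\alpha|R|/5\rfloor$. The *radius* of a point is the radius of the smallest closed ball centered there that contains $w+1$ of the points. Discard the $w$ points of largest radius. Choose any survivor as $\hat x_1$, and repeatedly add the survivor farthest from those already chosen [19], until $r_k$ are chosen.

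For $a\ne b$, put $\hat\delta=(\hat x_a-\hat x_b)/2$, $\hat\mu=(\hat x_a+\hat x_b)/2$ and

$$\Psi_{ab}(y)=\sum_j\psi(\hat\delta_j,\,y_j-\hat\mu_j)=-\Psi_{ba}(y).\tag{2}$$

A row gets label $a$ if $\Psi_{ab}>0$ for every $b\ne a$. If no such $a$ exists, its label is arbitrary.

### 2.2. Seed generation

Take a training set $T\subset[n_k]$. For $l\ne k$, let $A_l=\mathrm{Mat}_l\,\mathcal Y(S_1,\dots,T,\dots,S_K)$, with $T$ on mode $k$. Let $Z_l$ be a feasible point whose value is within $1$ of the optimum of

$$\max\ \langle Z,A_lA_l^T\rangle\quad\text{subject to}\quad 0\preceq Z\preceq\mathrm{Id},\qquad Z_{jj}=\beta/m_l\ \text{ for all }j.\tag{3}$$

Set $W=\bigotimes_{l\ne k}Z_l$. Fixing the diagonal cancels the unequal noise variances. It also limits the influence of each seed node.

> **Algorithm 1: Clustering from the arms**
>
> **Input:** seed sizes $m_k$ and training sizes $t_k$ with $\lfloor\underline m/4\rfloor\le t_k\le n_k/4$. The default is $t_k=\lfloor n_k/4\rfloor$.
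>
> Draw the seeds uniformly. For each mode $k$:
>
> 1. Draw disjoint uniform sets $T,T',R,R'\subset[n_k]$ with $|T|=|T'|=t_k$ and $|R|=|R'|=\lfloor\underline m/4\rfloor$.
> 2. Compute $W$ from $T$, and $W'$ from $T'$, by (3).
> 3. Estimate profiles $\hat x_a$ from $(W,R)$ and $\hat x_a'$ from $(W',R')$. Renumber the latter to minimize $\sum_a\|\hat x_a-\hat x'_a\|$.
> 4. Label each $i\notin T\cup R$ by (2) with $\hat x$, and each $i\in T\cup R$ by (2) with $\hat x'$.

### 2.3. Verification

Let $n=\max_kn_k$. Define

$$Q^*=\min_{N\ge0}\Big\{\sum_gN_g:\ \sum_{g:\,g_k=a}N_g\,\frac{d_{kb}(g)^2}{2}\ge\pi_k(a)\,n_k\log n\ \text{ for all }k\text{ and }a\ne b\Big\}.\tag{4}$$

Here $N_g$ is the number of entries read in block $g$. Each entry counts on all $K$ modes.

> **Algorithm 2: Seeded clustering with verification**
>
> **Input:** $\epsilon\in(0,1)$ and the signal scale $s$ of Assumption 2. Put $\chi=\min\{\log n,\ ns\log n\}^{1/2}$ and $\omega=(\log n)/\chi$.
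>
> 1. *Coarse labels.* Run Algorithm 1 with $m_k=\lceil(\omega/s)^{1/(K-1)}\rceil$. Let $\hat n_{ka}$ be the resulting class sizes.
> 2. *Core.* In each coarse block $g$, average $\lceil n/s\rceil$ uniformly chosen unread entries to get $\hat{\mathcal C}(g)$. Define $\hat d$ from $\hat{\mathcal C}$. Solve (4) with $\hat d$ and $\hat n_{ka}$ in place of $d$ and $\pi_k(a)n_k$, obtaining $\hat N$.
> 3. *Verify.* Select each unread entry of coarse block $g$ independently with probability $(1+\epsilon/2)\hat N_g/\prod_k\hat n_{kg_k}$. For a mode-$k$ node $v$ with coarse label $a$, and each $b\ne a$, compute
> $$\Lambda_{vb}=\sum_{\boldsymbol i}\varphi\big(\hat d_{kb}(g),\ \mathcal Y(\boldsymbol i)-\hat{\mathcal C}(g^{k\to b})\big).$$
> The sum is over selected entries $\boldsymbol i$ containing $v$, and $g$ is the coarse block of $\boldsymbol i$. Accept the label if $\Lambda_{vb}\ge(1+\epsilon/4)\log n$ for all $b\ne a$.
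> 4. *Repair.* Run Algorithm 1 with $m_k=\lceil(C_1s^{-1}\log n)^{1/(K-1)}\rceil$ and $t_k=\lceil n/\chi\rceil$, for a large constant $C_1$. Perform its last step only for rejected nodes and for one accepted node per coarse class. Use the latter to match label names, and relabel the rejected nodes.

**Remark 1** (Complexity). Let $K\ge3$, $n_k\asymp n$, $m_k\asymp m$ and $t_k\asymp t$, with data of polynomial magnitude. A barrier method solves (3) in $O(\sqrt m\log n)$ Newton steps. Each costs $O(m^4)$, because the barrier Hessian is diagonal in the eigenbasis of $Z$. So Algorithm 1 takes $O(nm^{K-1}+tm^K+m^{4.5}\log n)$ arithmetic operations. If $m^K\lesssim n$ and $t=m^{K-1}$, this is linear in the number of entries read. For larger seeds it can exceed the time of LS-TBM at the same $m$.

## 3. Theoretical Guarantees

The *misclassification error* $\ell(\hat z_k)$ is the fraction of wrong labels, minimized over permutations of $[r_k]$. As in [1],

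$$\mathrm{SNR}=\min_k\Delta_k^2,\qquad \Delta_k^2=\min_{a\ne b}\sum_{g:\,g_k=a}d_{kb}(g)^2.$$

**Assumption 1** (Balanced communities). *$\pi_k(a)\ge\alpha$ for all $k$ and $a$, where $\alpha>0$ is fixed.*

A node set is *balanced* if each community makes up at least a fraction $\alpha/2$ of it. The exponent for given seeds, and its population version, are

$$J_k=\min_{a\ne b}\sum_jh\Big(\frac{x_{aj}-x_{bj}}2\Big),\qquad I_k=m_{-k}\min_{a\ne b}\sum_{g:\,g_k=a}h\Big(\frac{d_{kb}(g)}2\Big)\prod_{l\ne k}\pi_l(g_l).$$

Thus $I_k\asymp m_{-k}\Delta_k^2$ under (G), and $I_k\asymp m_{-k}\log(1+\Delta_k^2)$ under (V). Assumption 1 holds throughout, and $\epsilon\in(0,1)$. We take $\underline m$ larger than a constant, since the probability bounds are otherwise empty.

### 3.1. Accuracy of seeded clustering

**Theorem 3.1** (Accuracy given a smoother). *Fix the seeds and the sets $T,T',R,R'$, with $R,R'$ balanced. Let $W,W'$ be any smoothers computed from the rows in $T,T'$ respectively. Let $\mathcal G$ be the event $1+\max\{B(W),B(W')\}\le c_0\epsilon^2J_k$, for a small constant $c_0$. Under (V) or (G), Steps 3 and 4 of Algorithm 1 satisfy*

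$$\mathbb P\big(\mathcal G\text{ and }\ell(\hat z_k)>e^{-(1-\epsilon)J_k}\big)\le Ce^{-c\underline m}+r_ke^{-\epsilon J_k/2}.$$

### 3.2. Quality of seed generation

Put $\xi_k=\sqrt{m_{-k}/t_k}+\bar m/t_k$.

**Theorem 3.2** (Bias of the smoother). *Fix balanced seeds and a balanced set $T$. Then (3) produces a smoother $W$. Under (V), $\mathbb EB(W)\le C\xi_k$. Under (G), $B(W)\le C\xi_k$ with probability at least $1-Ce^{-\underline m}$.*

No separation or condition number of the core enters this bound.

### 3.3. Overall accuracy and the sharp seed size

**Theorem 3.3** (Overall accuracy). *If $I_k\ge C_\epsilon(1+\xi_k)$, then Algorithm 1 satisfies*

$$\ell(\hat z_k)\le e^{-(1-\epsilon)I_k}.$$

*Under (G), this fails with probability at most $Ce^{-c_\epsilon\underline m}+Ce^{-c_\epsilon I_k}$. Under (V), the failure probability has the additional term $C_\epsilon\xi_k/I_k$.*

Under (G) and the default $t_k$, the hypothesis follows from

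$$\mathrm{SNR}\ge C_\epsilon\Big(\frac1{\sqrt{n_km_{-k}}}+\frac1{m_{-k}}+\frac{\bar m}{n_km_{-k}}\Big).\tag{5}$$

Since $n_k\ge m_k$, this is implied by the condition $\mathrm{SNR}\ge C(m_*^{-1/2}\vee\bar m\log\bar m/m_*)$ of [1, Corollary 2] with a large constant. The first term is smaller by the factor $\sqrt{n_k/m_k}$.

For lower bounds we use *random labels*: all labels are independent, with law $\pi_k$ on mode $k$. The realized fractions are $(1+o(1))\pi_k$ with probability tending to one, so our upper bounds apply to the same model.

**Theorem 3.4** (Optimality of the exponent). *Let $\underline m\to\infty$ and $m_k\le n_k/2$. Take any core and random labels. In each of the classes (V) and (G) there is a noise law under which every estimator based on the $K$ arms, even knowing $\mathcal C$, eventually satisfies*

$$\mathbb E\,\ell(\hat z_k)\ge c_\epsilon e^{-(1+\epsilon)I_k}.$$

*If also $I_k\le(1-\epsilon)\log n_k$, then $\ell(\hat z_k)\ge c_\epsilon e^{-(1+\epsilon)I_k}$ with probability tending to one.*

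**Corollary 1** (Sharp seed size). *Let $K\ge3$, $n_k\asymp n$, $m_k\asymp m\to\infty$ and $m^{K-1}=o(n\log^2n)$. If $\min_kI_k\ge(1+\epsilon)\log n$, Algorithm 1 recovers all labels with probability tending to one. If $\min_kI_k\le(1-\epsilon)\log n$, then for some noise law in the class, every estimator based on the arms succeeds with probability tending to zero.*

This follows from the two theorems, because $\xi_k=o(\log n)$ and an error below $1/n_k$ is zero.

**Remark 2** (An example). Take $n_k=n$, two equal communities per mode, and $\mathcal C(g)=\theta(-1)^{g_1+\dots+g_K}$. With $q=m^{K-1}$, the threshold is $q=2\theta^{-2}\log n$ under (G) and $q=2\log n/\log(1+\theta^2)$ under (V).

The model in [1] is stated with bounded variance, but its proofs use sub-Gaussian tails, and its nearest-centroid rule does need a tail condition. To see this, give that rule the true core and the true labels of an evenly split seed. Let the noise equal $\pm2q\theta$ with probability $1/(8q^2\theta^2)$ each, and zero otherwise. A lone spike of the wrong sign flips a label. The error probability is therefore at least $(1-o(1))/(8q\theta^2)$ as $q\theta^2\to\infty$.

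**Remark 3** (The first term of (5)). The standard low-degree calculation [20] suggests that efficient methods need this term, up to logarithms. Take the core of Remark 2, Gaussian noise, random labels and a fixed set $\Omega$ of entries. The degree-$D$ likelihood ratio against pure noise has squared norm $\sum_{j\le D}\theta^{2j}\,\mathbb EO^j/j!$, where $O$ is a degree-$K$ Rademacher chaos of variance $|\Omega|$. By hypercontractivity, this is $1+o(1)$ when $\theta^2|\Omega|^{1/2}D^{K/2}\to0$. The arms have $|\Omega|\le Knm^{K-1}$. This is evidence of hardness, not a proof.

### 3.4. The optimal number of entries

**Assumption 2** (Common signal scale). *$K\ge3$ and $n_k\asymp n\to\infty$. A number $s$ is known such that $\mathrm{SNR}\ge s$ and $\max_{g,g'}(\mathcal C(g)-\mathcal C(g'))^2\le\kappa s$ for a fixed $\kappa$. Moreover $ns\log n\to\infty$, with $s=O(1)$ under (G) and $s=o(1)$ under (V).*

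**Theorem 3.5** (Sharp reading cost). *Under Assumption 2, $Q^*\asymp n\log n/s$, and the following hold for each fixed $\epsilon$.*

*(a) With probability tending to one, Algorithm 2 recovers all labels and reads at most $(1+\epsilon)Q^*$ entries.*

*(b) Take standard Gaussian noise and random labels. For any randomized adaptive algorithm, even one that knows $\mathcal C$, the probability that it recovers all labels while reading at most $(1-\epsilon)Q^*$ entries tends to zero.*

Gaussian noise lies in both classes, so heavy tails do not raise the worst-case cost when $s\to0$. In Remark 2, $Q^*=n\log n/(2\theta^2)$, whereas the arms at the sharp seed size contain $(4K+o(1))Q^*$ entries. Verification therefore saves a further factor $4K$ in that example.

## 4. Conclusion

The entries read by LS-TBM support a weaker signal, an optimal exponent and heavy-tailed noise. A verification step then reaches the smallest possible reading cost. We have not determined the sharp cost when $s\lesssim1/(n\log n)$. It also remains open here whether the exponent under (V) can be attained without knowing $\sigma$.

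# Appendix

## A. Proofs

### A.1. Proof of Theorem 3.1

Put $\eta=\epsilon\sqrt{2J_k}/8$. Since $h(\delta)\le\delta^2/2$, distinct profiles are at distance at least $2\sqrt{2J_k}\ge16\eta$.

**Profiles.** Condition on the rows in $T$, and suppose $1+B(W)\le c_0\epsilon^2J_k$. For small $c_0$, we have $\sqrt{B(W)}\le\eta/6$ and $36\beta^{K-1}/\eta^2\le\alpha/10$.

Call $i\in R$ *bad* if $\|Wy_i-x_{z_k(i)}\|>\eta/3$, and *good* otherwise. We have $\mathbb E\|W(y_i-x_{z_k(i)})\|^2\le\|W\|_F^2$. Hence the points are bad independently, each with probability at most $\alpha/10$. By Hoeffding's inequality, at most $w$ are bad, except with probability $Ce^{-c\underline m}$.

Each community has more than $2w$ reference points, so it has at least $w+1$ good ones. Thus every good point has radius at most $2\eta/3$. At most $w$ points have a larger radius, and they are all discarded. The ball of any survivor contains a good point, so each survivor is within $\eta$ of some profile. Every community also keeps a good survivor.

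Survivors near the same profile are within $2\eta$ of each other. Survivors near different profiles are at least $14\eta$ apart. The farthest-point rule therefore picks one survivor near each profile.

Let $\mathcal H$ be the event that the $\hat x_a$ are within $\eta$ of the profiles after a permutation. Define $\mathcal H'$ likewise for $\hat x'$. We have shown that $\mathbb P(\mathcal G\setminus(\mathcal H\cap\mathcal H'))\le Ce^{-c\underline m}$. On $\mathcal H\cap\mathcal H'$, the same distance bounds show that the renumbering in Step 3 is correct.

**Labels.** A row $i\notin T\cup R$ is independent of $\hat x$. In Lemma 1 below, every pair has $D\ge\sqrt{2J_k}$, so $2\eta D\le\epsilon D^2/4$. On $\mathcal H$, the correct estimated profile therefore fails one of its tests with conditional probability at most $r_ke^{-(1-\epsilon/2)J_k}$.

The same holds on $\mathcal H'$ for $i\in T\cup R$, because this failure event does not depend on the numbering of $\hat x'$. Hence

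$$\mathbb E[\ell(\hat z_k)\mathbb 1_{\mathcal H\cap\mathcal H'}]\le r_ke^{-(1-\epsilon/2)J_k},$$

and Markov's inequality finishes the proof. ∎

### A.2. Lemmas for Theorems 3.1 and 3.2

**Lemma 1** (Testing with estimated profiles). *Let $y$ have mean $x_a$ and independent noise in class (V) or (G). Let $\hat x_a,\hat x_b$ be fixed vectors within $\eta$ of $x_a,x_b$. Put $\delta=(x_a-x_b)/2$ and $D=(2\sum_jh(\delta_j))^{1/2}$. Then*

$$\mathbb P(\Psi_{ab}(y)\le0)\le\exp(-D^2/2+2\eta D).$$

*Proof.* We may assume $D\ge2\eta$, as the bound is otherwise trivial. Let $u=x_a-\hat x_a$, so that $y_j-\hat\mu_j$ has mean $\hat\delta_j+u_j$. We claim

$$\log\mathbb Ee^{-\psi(\hat\delta_j,\,y_j-\hat\mu_j)}\le-h(\hat\delta_j)+|u_j|\sqrt{2h(\hat\delta_j)}.\tag{6}$$

Under (G) this is immediate. Under (V), put $\lambda=\hat\delta_j/(1+\hat\delta_j^2)^{1/2}$. Since $e^{-\operatorname{arsinh}x}=\sqrt{1+x^2}-x$, Jensen's inequality bounds the expectation by $F(\lambda\hat\delta_j+\lambda u_j)$, where

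$$F(x)=\sqrt{1+\lambda^2+x^2}-x.$$

Direct calculation gives $F(\lambda\hat\delta_j)=(1+\hat\delta_j^2)^{-1/2}$ and $|(\log F)'(x)|=(1+\lambda^2+x^2)^{-1/2}\le1$. Also $\lambda^2\le\log(1+\hat\delta_j^2)$. These three facts prove (6).

Define $\hat D$ from $\hat\delta$ as $D$ is defined from $\delta$. By (6), independence and Cauchy–Schwarz,

$$\mathbb P(\Psi_{ab}\le0)\le\mathbb Ee^{-\Psi_{ab}}\le\exp(-\hat D^2/2+\eta\hat D).$$

In both classes $|h'|\le\sqrt{2h}$, so $\sqrt{2h}$ is 1-Lipschitz. Hence $\hat D\ge D-\|\hat\delta-\delta\|\ge D-\eta\ge\eta$. The exponent decreases in $\hat D$ on $[\eta,\infty)$, and substituting $D-\eta$ gives the result. ∎

**Lemma 2** (Off-diagonal Gram matrix). *Let $E\in\mathbb R^{p\times q}$ have independent centered entries of variance at most one. Let $H$ be $EE^T$ with its diagonal set to zero. Then $\mathbb E\|H\|_{\infty\to1}\le4p^2+16p\sqrt{pq}$.*

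*Proof.* Let $E_i$ be the rows, and fix $U\subset[p]$. Put $G=\sum_{i\in U}\varepsilon_iE_i$ with independent uniform signs, so that $\mathbb E\|G\|^2\le pq$. We have $\mathbb E|\langle E_i,v\rangle|\le\|v\|$. For any bounded set $V\subset\mathbb R^q$, symmetrization and the contraction principle for $x\mapsto|x|$ [21] therefore give

$$\mathbb E\sup_{v\in V}\sum_{i\in U}|\langle E_i,v\rangle|\le p\sup_{v\in V}\|v\|+2\,\mathbb E\sup_{v\in V}\langle G,v\rangle.\tag{7}$$

Let $V_0$ be the set of all signed sums $\sum_{j\notin U}\pm E_j$. Applying (7) to $U^c$ and the unit ball yields

$$\mathbb E\max_{v\in V_0}\|v\|=\mathbb E\sup_{\|v\|\le1}\sum_{j\notin U}|\langle E_j,v\rangle|\le p+2\sqrt{pq}.$$

Let $H^U$ keep the entries of $H$ in $U\times U^c$ and be zero elsewhere. Condition on the rows outside $U$, apply (7) with $V=V_0$, and take expectations:

$$\mathbb E\|H^U\|_{\infty\to1}\le p(p+2\sqrt{pq})+2\sum_{j\notin U}\mathbb E|\langle G,E_j\rangle|\le p^2+4p\sqrt{pq}.$$

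Finally, $H$ is four times the average of $H^U$ over all $U\subset[p]$. ∎

### A.3. Proof of Theorem 3.2

Since $0\preceq Z_l\preceq\mathrm{Id}$, we have $\|Z_l\|_F^2\le\operatorname{tr}Z_l=\beta$. So $W$ is a smoother.

Fix $l\ne k$. Write $A_l=X_l+E\in\mathbb R^{p\times q}$, where $p=m_l$ and $pq=t_km_{-k}$. Let $\Pi$ be the projection onto the row space of $X_l$, which has rank at most $r_l$. Let $H$ be as in Lemma 2.

**A feasible point.** Community $a$ has $p_a\ge p/\beta$ nodes in $S_l$. Let $P_a$ be the averaging projection on these nodes. As $\tau$ runs from $0$ to $1$, the diagonal entries of $P_a+\tau(\mathrm{Id}-P_a)$ run from $1/p_a$ to $1$. So they equal $\beta/p$ for some $\tau$. These blocks form a feasible block-diagonal matrix $Z^*$ with $Z^*X_l=X_l$.

**Comparison.** Put $L=\mathrm{Id}-Z_l$. Near-optimality gives

$$\langle L,A_lA_l^T\rangle\le\langle\mathrm{Id}-Z^*,EE^T\rangle+1.$$

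The matrices $Z_l$ and $Z^*$ have the same diagonal, so expanding the left side yields

$$\|L^{1/2}X_l\|_F^2+2\langle L^{1/2}X_l,L^{1/2}E\Pi\rangle\le\langle Z_l-Z^*,H\rangle+1.$$

The cross term is at least $-\frac12\|L^{1/2}X_l\|_F^2-2\|E\Pi\|_F^2$. Grothendieck's inequality states that $|\langle Z,H\rangle|\le2\|H\|_{\infty\to1}$ whenever $Z\succeq0$ has diagonal at most one [9]. Apply it to $pZ_l/\beta$ and $pZ^*/\beta$. Since $0\preceq L\preceq\mathrm{Id}$, we obtain

$$\|(\mathrm{Id}-Z_l)X_l\|_F^2\le4\|E\Pi\|_F^2+\frac{8\beta}p\|H\|_{\infty\to1}+2.\tag{8}$$

Under (V), $\mathbb E\|E\Pi\|_F^2\le pr_l$. By Lemma 2, the right side of (8) has expectation at most $C(p+\sqrt{pq})$.

Under (G), for a unit vector $u$, the quantity $\|E^Tu\|^2$ is a sum of $q$ independent squares of sub-Gaussian variables. Bernstein's inequality and a $1/4$-net of size $9^p$ give

$$\|EE^T-\mathbb EEE^T\|\le C(p+\sqrt{pq})$$

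with probability at least $1-2e^{-p}$. Since $\mathbb EEE^T$ is diagonal, $\|H\|_{\infty\to1}\le p\|H\|\le2p\|EE^T-\mathbb EEE^T\|$. Bernstein's inequality, applied to each vector of an orthonormal basis of the range of $\Pi$, also gives $\|E\Pi\|_F^2\le Cp$ with probability at least $1-Ce^{-p}$. So (8) is at most $C(p+\sqrt{pq})$ with probability at least $1-Ce^{-p}$.

**Combining the modes.** Telescope $\mathrm{Id}-\bigotimes_lZ_l$ and use $\|Z_l\|\le1$. As $T$ is balanced,

$$\frac{\alpha t_k}2B(W)\le\sum_{i\in T}\|(\mathrm{Id}-W)x_{z_k(i)}\|^2\le K\sum_{l\ne k}\|(\mathrm{Id}-Z_l)X_l\|_F^2.$$

Both claims follow, since $(p+\sqrt{pq})/t_k\le\xi_k$. ∎

### A.4. Proof of Theorem 3.3

Use Hoeffding's inequality for sampling without replacement. Except with probability $Ce^{-c_\epsilon\underline m}$, all the sampled sets are balanced, and each seed fraction is at least $(1-\epsilon/(2K))\pi_l(a)$. On this event $J_k\ge(1-\epsilon/2)I_k$.

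Condition on such sets, and apply Theorem 3.1 with $\epsilon/2$. Its error bound is at most $e^{-(1-\epsilon)I_k}$. For large $C_\epsilon$, its event $\mathcal G$ holds whenever both biases are at most $c_\epsilon I_k$. By Theorem 3.2, this fails with probability at most $Ce^{-\underline m}$ under (G). Under (V), Markov's inequality bounds that probability by $C_\epsilon\xi_k/I_k$. ∎

### A.5. Proof of Theorem 3.4

Let $(a,b)$ attain the minimum in $I_k$. Put $\delta=(x_a-x_b)/2$, $\mu=(x_a+x_b)/2$ and $J=\sum_jh(\delta_j)$.

Fix a set $U$ of $\lfloor\alpha n_k/8\rfloor$ mode-$k$ nodes outside $S_k$, and reveal all labels except those in $U$. With probability tending to one, the seeds are balanced, $J=(1+o(1))I_k$, and each mode-$k$ community has at least $\alpha n_k/2$ nodes outside $U$. Condition on such an outcome.

**Reduction to one row.** Renumber $\hat z_k$ to agree best with the revealed labels, and let $M$ be its number of errors in $U$. Suppose $\ell(\hat z_k)<\alpha/4$. Then the permutation attaining $\ell$ makes fewer than $\alpha n_k/4$ errors outside $U$, while every other permutation makes more than $3\alpha n_k/4$. So it is the permutation just chosen, and $n_k\ell\ge M$. If instead $\ell\ge\alpha/4$, then $n_k\ell\ge|U|\ge M$.

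For $i\in U$, the only observed entries containing $i$ form the row $y_i$. The pairs $(z_k(i),y_i)$ are independent of each other and of the remaining data. Given the data, the errors in $U$ are therefore independent, and each is at least as likely as under the Bayes rule. So $M$ stochastically dominates a $\mathrm{Binomial}(|U|,p)$ variable, where $p$ is the Bayes error for one row. If $P_a,P_b$ are the row laws, then $p\ge\alpha\int\min(dP_a,dP_b)$.

**Class (G).** Use standard Gaussian noise. The integral is $2\Phi(-\sqrt{2J})\ge c_\epsilon e^{-(1+\epsilon/2)J}$, where $\Phi$ is the normal distribution function.

**Class (V).** Write $\delta_j=\sinh\theta_j$, so that $h(\delta_j)=\log\cosh\theta_j$. Let coordinate $j$ of the row be $\mu_j+\varepsilon_j\cosh\theta_j$, with independent signs $\varepsilon_j$. The sign has law $e^{\theta_j\varepsilon_j}/(2\cosh\theta_j)$ in community $a$, and $e^{-\theta_j\varepsilon_j}/(2\cosh\theta_j)$ in community $b$. The means are $x_{aj}$ and $x_{bj}$, and the variance is one. This law depends only on the block, so it defines the noise in all blocks with $g_k\in\{a,b\}$. Use standard Gaussian noise elsewhere.

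With uniform signs, Jensen's inequality gives

$$\int\min(dP_a,dP_b)=e^{-J}\,\mathbb Ee^{-|\sum_j\theta_j\varepsilon_j|}\ge e^{-J-\|\theta\|}.$$

Now $|\theta_j|=h(\delta_j)+\log(1+\tanh|\theta_j|)\le h(\delta_j)+\sqrt{2h(\delta_j)}$. The seeds are balanced, so each value $h(\delta_j)$ occurs at least $cm_{-k}$ times. Hence $\max_jh(\delta_j)\le CJ/m_{-k}$ and

$$\|\theta\|\le CJ/\sqrt{m_{-k}}+\sqrt{2J}.$$

The integral is again at least $c_\epsilon e^{-(1+\epsilon/2)J}$ for large $\underline m$.

In both classes $p\ge c_\epsilon e^{-(1+\epsilon)I_k}$, which proves the bound in expectation. If $I_k\le(1-\epsilon)\log n_k$, then $|U|p\to\infty$. So $M\ge|U|p/2$ with probability tending to one. ∎

### A.6. Proof of Theorem 3.5(a)

The choice $N_g=2n\log n/s$ is feasible in (4). The bound $d_{kb}^2\le\kappa s$ gives a lower bound of the same order. So $Q^*\asymp n\log n/s=o(n^K)$. Note also that $\chi\to\infty$, $\omega\ge\sqrt{\log n}$ and $\omega ns\ge\chi$.

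**Steps 1 and 2.** In Step 1, $I_k\asymp\omega$ and $\xi_k/I_k\lesssim(\omega ns)^{-1/2}\to0$. By Theorem 3.3, the coarse labels have error at most $e^{-c\omega}$ with probability tending to one. Rename the true communities to match them.

In each coarse block, an $o(1)$ fraction of the unread entries lie in a different true block. Their means are off by at most $\sqrt{\kappa s}$. The noise in each average has variance at most $s/n$. So with probability tending to one,

$$\max_g|\hat{\mathcal C}(g)-\mathcal C(g)|=o(\sqrt s).$$

The two steps read $O(n\omega/s)=o(Q^*)$ entries. Condition on a history with these properties. The noise in the unread entries remains independent, with its original laws.

At an optimal solution $N$ of (4), passing to the estimated program changes each side of each constraint by $o(n\log n)$. So $(1+o(1))N$ is feasible there, and $\sum_g\hat N_g\le(1+o(1))Q^*$.

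**The selected entries.** Each selection probability is at most $C\log n/(sn^{K-1})=o(1)$. Call an entry containing $v$ *dirty for $v$* if one of its other nodes has a wrong coarse label. With probability tending to one, the following hold:

1. At most $(1+\epsilon/2+o(1))Q^*$ entries are selected.
2. Every node lies in at most $C\log n/s$ selected entries.
3. Every node has at most $\log n/(s\sqrt\omega)$ selected dirty entries.

The first claim follows from Chebyshev's inequality. For the others, use the bound $\mathbb P(S\ge x)\le(e\,\mathbb ES/x)^x$ for sums of independent indicators. The relevant means are at most $C\log n/s$ and $Ce^{-c\omega}\log n/s$. Since $s=O(1)$, each failure probability is $o(1/n)$, provided the constant in claim 2 is large. A union bound over the nodes proves both claims.

Consider a mode-$k$ node $v$ with true label $b_0$. For a selected entry $\boldsymbol i$ containing $v$, in coarse block $g$, put

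$$u_{\boldsymbol i}=\mathcal X(\boldsymbol i)-\hat{\mathcal C}(g^{k\to b_0}),\qquad \hat d_{\boldsymbol i}=\hat d_{kb}(g).$$

Both are $O(\sqrt s)$, and $u_{\boldsymbol i}=o(\sqrt s)$ unless the entry is dirty. Claims 2 and 3 give, uniformly in $v$ and $b$,

$$\sum_{\boldsymbol i}|\hat d_{\boldsymbol i}u_{\boldsymbol i}|=o(\log n).\tag{9}$$

**No wrong label is accepted.** Suppose the coarse label of $v$ is wrong, and take $b=b_0$. The second argument of $\varphi$ is $u_{\boldsymbol i}+\mathcal E(\boldsymbol i)$. Dropping subscripts, $\mathbb Ee^\varphi\le e^{\hat du}$ under (G). Under (V),

$$\mathbb Ee^\varphi\le\big(1+\hat du+\hat d^2(1+u^2)/3\big)e^{-\hat d^2/3}\le e^{\hat du+\hat d^2u^2/3}.$$

By (9), $\mathbb Ee^{\Lambda_{vb}}\le n^{o(1)}$. So the label is accepted with probability at most $n^{-1-\epsilon/4+o(1)}$. A union bound over the nodes proves the claim.

**Few correct labels are rejected.** Suppose the coarse label $a$ of $v$ is correct, and let $b\ne a$. The second argument of $\varphi$ is now $\hat d+u+\mathcal E$. Under (G), $\mathbb E\varphi=\hat d^2/2+\hat du$. Under (V), we use Delyon's inequality [22],

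$$\log(1+x+x^2/3)\ge x-x^2/6.$$

It holds because the difference of the two sides vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. It gives

$$\mathbb E\varphi\ge\hat d(\hat d+u)-\frac{\hat d^2\big(1+(\hat d+u)^2\big)}6-\frac{\hat d^2}3=\frac{\hat d^2}2+\hat du-O(s^2).$$

The $O(s^2)$ terms sum to $O(s\log n)$, which is $o(\log n)$ under (V). In both classes, $\varphi(d,\cdot)$ is $2|d|$-Lipschitz. So, given the selection, $\Lambda_{vb}$ has variance $O(\log n)$ and mean at least $\Gamma-o(\log n)$, where $\Gamma=\sum_{\boldsymbol i}\hat d_{\boldsymbol i}^2/2$.

If no entry had been read earlier, the mean of $\Gamma$ over the selection would be

$$\frac{1+\epsilon/2}{\hat n_{ka}}\sum_{g:\,g_k=a}\hat N_g\frac{\hat d_{kb}(g)^2}2\ge(1+\epsilon/2)\log n.$$

Only $o(n^K)$ entries were read earlier. So all but $o(n)$ nodes lie in $o(n^{K-1})$ of them, and for these nodes the mean drops by $o(\log n)$. The variance of $\Gamma$ is $O(s\log n)$. Applying Chebyshev's inequality to $\Gamma$ and then to $\Lambda_{vb}$ shows that each such node is accepted with probability $1-o(1)$, uniformly. By Markov's inequality, $o(n)$ nodes in total are rejected, with probability tending to one.

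**Step 4.** For large $C_1$, we have $I_k\ge3\log n$. The training sizes are admissible, because $m_k\lesssim\sqrt n\log n=o(t_k)$ and $t_k=o(n)$. Moreover

$$\xi_k^2\lesssim\frac{\chi\log n}{ns}\le\frac{\log^2n}\chi.$$

By Theorem 3.3, a complete run of Algorithm 1 would label every node correctly with probability tending to one. This statement is unconditional, so overlap with earlier reads does not matter. Step 4 computes some of the labels of that run.

Every coarse class contains an accepted node, and accepted labels are correct. So the names are matched correctly, and all final labels are correct. This step reads $o(n)$ rows of length $O(\log n/s)$, which is $o(Q^*)$ entries. The total is at most $(1+\epsilon/2+o(1))Q^*$. ∎

### A.7. Proof of Theorem 3.5(b)

Fix the internal randomness of the algorithm, and assume that it never rereads an entry. For a mode-$k$ node $v$ and a label $b\ne z_k(v)$, let $z^{vb}$ be the labeling $z$ with $v$ moved to $b$. The log-likelihood ratio of the observations under $z$ against $z^{vb}$ is $A_{vb}+M_{vb}$, where

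$$A_{vb}=\sum_{\boldsymbol i}\frac{d_{kb}(g)^2}2,\qquad M_{vb}=\sum_{\boldsymbol i}d_{kb}(g)\,\mathcal E(\boldsymbol i).$$

The sums run over the entries read that contain $v$, and $g$ is the true block of $\boldsymbol i$.

Given $z$, the process $\exp(\lambda M_{vb}-\lambda^2A_{vb})$ is a mean-one martingale along the reads, whose number is bounded. Taking $\lambda=\epsilon/16$ gives

$$\mathbb P\big(A_{vb}\le\log n,\ M_{vb}\ge\tfrac\epsilon8\log n\big)\le n^{-\epsilon^2/256}.$$

So with probability tending to one, only $o(n)$ pairs $(v,b)$ satisfy both inequalities. With probability tending to one, the community sizes are also $(1+o(1))\pi_k(a)n_k$. Work on these two events.

Suppose at most $(1-\epsilon)Q^*$ entries are read, of which $N_g$ lie in block $g$. Then $N/(1-\epsilon/2)$ has sum below $Q^*$, so it violates a constraint of (4). Hence for some $k$ and $a\ne b$,

$$\sum_{v:\,z_k(v)=a}A_{vb}<(1-\epsilon/2)\,\pi_k(a)n_k\log n.$$

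It follows that at least $c_\epsilon n$ of these nodes have $A_{vb}\le(1-\epsilon/4)\log n$. All but $o(n)$ of them have $A_{vb}+M_{vb}\le(1-\epsilon/8)\log n$.

For each such node, the posterior probability of $z^{vb}$ is at least $\alpha n^{-1+\epsilon/8}$ times that of $z$. These labelings are distinct. So the posterior probability of the true labeling is at most $\gamma=C_\epsilon n^{-\epsilon/8}$.

Given the observations, at most $\prod_kr_k!$ labelings agree with the output up to renaming. The probability that $z$ is one of them and has posterior probability at most $\gamma$ is therefore at most $\gamma\prod_kr_k!$, which tends to zero. ∎
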